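# ADAPTATION TO REPEATED SPIKES USING NONLOCAL METHODS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The spikes in a spatially inhomogeneous signal are often translates and dilates of one another. Wavelet and other local methods estimate each spike from the data beneath it. We ask how much can be gained from its copies when their number, positions, widths and common shape are unknown, and the rest of the signal is an arbitrary bounded function. We work in Gaussian white noise, with non-overlapping copies of Hölder smoothness $r$, and average the squared error over a single spike. Two adaptive estimators are constructed, the second running in polynomial time. When the copies are rare and not too narrow, the first attains the minimax rate up to a constant, whatever their relative widths. Under the same conditions and the bipartite planted clique conjecture, the second is optimal among polynomial-time estimators up to a factor $n^{o(1)}$. For sufficiently many rare copies of equal width, each of effective sample size $n_1$, the resulting rates are $n_1^{-2r/(2r+1)}$ for local methods, $n_1^{-4r/(4r+1)+o(1)}$ in polynomial time, and $n_1^{-1}\log n$ without a restriction on computation.

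*Key words and phrases:* Computational barrier, convergence rate, list decoding, nonlocal means, shape invariance, spatial adaptivity.

## 1. Introduction

### 1.1. Motivation

Fan, Hall, Martin and Patil (1999) proposed testing curve estimators on targets of the form

$$f(x)=f_0(x)+\sum_{j=1}^N\gamma_j\{\omega_j(x-x_j)\},\tag{1.1}$$

where the frequencies $\omega_j$ grow with the sample size $n$. They argued that accuracy should be assessed at each spike separately, because a global metric conceals what happens there. For functions with $r$ derivatives, they showed that a thresholded wavelet estimator with a single primary resolution level comes within a logarithmic factor of the mean square rate $(\omega_j/n)^{2r/(2r+1)}$ at $x_j$.

That rate is the natural benchmark if the shapes $\gamma_j$ are unrelated. But model (1.1) was abstracted from the Bumps function of Donoho and Johnstone (1994), in which all the $\gamma_j$ are multiples of one function. Spectral lines and neural action potentials repeat in a similar way, and nonlocal methods of image denoising rely on such repetition. Fan et al. noted the common shape but made no use of it.

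We ask how well a spike can be estimated when copies of it occur elsewhere, at unknown places and scales. Apart from boundedness we assume nothing about the rest of the signal. In particular, the copies may be greatly outnumbered by spikes that merely resemble them.

### 1.2. Estimating a spike from its copies

An oracle that knew the copies would rescale and average them. Without the oracle there are two difficulties.

The first is statistical. Penalized least squares over all groupings of the spikes controls only a global risk, which may be dominated by the rest of the signal. We instead construct a list of polynomially many shapes, at least one of which is accurate, and let the data on each spike choose from it. The list comes from a single sweep across the signal, during which a probability distribution on shapes is updated. Other spikes can do little damage to the probability of the right shape, whereas each copy that is badly estimated multiplies it by a large factor. Since a probability cannot exceed one, some copy must be estimated well.

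The second difficulty is computational. Two noisy spikes can be compared only up to the accuracy of a nonparametric test. A pool of spikes permits finer comparisons, so our second estimator grows a pool from the widest copy, doubling its size at each stage. Its accuracy is limited by the worst stage. We show that, for rare copies, avoiding this bottleneck would solve the bipartite planted clique problem.

### 1.3. Main results

Suppose one shape of smoothness $r$ occurs on $m$ non-overlapping intervals, at frequencies $1\le\omega_1\le\dots\le\omega_m\le n$. Put $n_k=n/\omega_k$, $M_k=n_1+\dots+n_k$ and $L=\log n$, and define

$$R=\min_{k\le m}\Big\{M_k^{-2r/(2r+1)}+\frac{kL}{M_k}\Big\},\tag{1.2}$$

$$R^*=\min_{k\le m}\Big\{M_k^{-2r/(2r+1)}+\frac{kL}{M_k}+\max_{i\le k}\Big(\frac{\sqrt i}{M_i}\Big)^{4r/(4r+1)}\Big\}.\tag{1.3}$$

The first term is the error of an oracle that pools the $k$ widest copies. The second is the cost of locating them. The third term in (1.3) is the bottleneck.

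In Gaussian white noise, one estimator has mean squared error $O(R+L/n_j)$, averaged over the $j$th copy, for every $j$ (Theorem 2.1). Another, computable in polynomial time, has error $O(L^3R^*+L/n_j)$ (Theorem 2.3). Neither knows $r$, $m$, the frequencies or the positions.

The lower bounds assume that, for some fixed $\epsilon>0$,

$$\omega_m\le n^{1-\epsilon}\qquad\text{and}\qquad m\sum_{k=1}^m\omega_k^{-1}\le n^{-\epsilon}.\tag{1.4}$$

The second condition is what we mean by rare copies. Under (1.4), no estimator improves on the order $R+L/n_j$ (Theorem 2.2). If the bipartite planted clique conjecture also holds, no polynomial-time estimator improves on $R^*+L/n_j$ by a power of $n$ (Theorem 2.4).

For example, take $m\ge n_1^{1/(2r)}$ copies of equal frequency satisfying (1.4). The best rates are as follows, the first being classical.

| Estimators | Best rate |
|---|---|
| Using only the data on the spike | $n_1^{-2r/(2r+1)}$ |
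| Polynomial-time (lower bound conditional) | $n_1^{-4r/(4r+1)+o(1)}$ |
| Unrestricted | $n_1^{-1}\log n$ |

### 1.4. Background

Estimation of a common shape goes back to Lawton, Sylvestre and Maggio (1972); see also Kneip and Engel (1995) and Bigot and Gadat (2010). In that literature the curves are given, and all are known to share the shape. Searching a signal for similar patches is the basis of the methods of Buades, Coll and Morel (2005) and Dabov et al. (2007). Rates for nonlocal means over piecewise smooth images were obtained by Arias-Castro, Salmon and Willett (2012) and Maleki, Narayan and Baraniuk (2012). Risks over shrinking neighbourhoods were studied by Cai and Low (2005).

The closest results concern collections of mean vectors. Marienwald, Fermanian and Blanchard (2021) and Blanchard, Fermanian and Marienwald (2024) improve the estimate of one mean by averaging it with similar ones, exploiting the fact that testing is easier than estimation. The first stage of our polynomial-time procedure is close to their approach. Producing a list and choosing from it with trusted data is the strategy of Charikar, Steinhardt and Valiant (2017). Diakonikolas, Kane and Stewart (2018) found the optimal accuracy of such lists for Gaussian means when the sample is large relative to the dimension. Here the copies may be far fewer than the dimension, and have unequal precision and unknown alignment. Even, Giraud and Verzelen (2024) established a related gap for clustering, against low-degree polynomials.

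Our sweep adapts the predictive recursion of Newton (2002), with likelihoods tempered as in Zhang (2006). The use of an unbiased but non-convex quadratic criterion follows Loh and Wainwright (2012). The hardness proof is in the tradition of Berthet and Rigollet (2013), and converts bits to normal variables in the manner of Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018). To our knowledge the rates (1.2) and (1.3), with their matching lower bounds, are new.

## 2. Estimators Based on Pooling

### 2.1. The model and local expansions

We observe $dY(x)=f(x)\,dx+n^{-1/2}dW(x)$ on $[0,1]$, where $W$ is Brownian motion. Fix $B\ge1$ and an integer $D\ge0$. For $r>0$, let $\mathcal H(r,B)$ consist of the functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil r\rceil-1$ are bounded by $B$, the last being Hölder continuous with exponent $r-\lceil r\rceil+1$ and constant $B$.

Let $1\le\omega_1\le\dots\le\omega_m\le n$ and $\eta\ge0$. A *configuration* is a measurable function $f$ with $|f|\le B$, together with non-overlapping intervals $I_k=[x_k,x_k+\omega_k^{-1}]\subset[0,1]$, such that

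$$\big|f(x)-P_k(x)-a_k\gamma\{\omega_k(x-x_k)\}\big|\le\eta\qquad(x\in I_k,\ 1\le k\le m).\tag{2.1}$$

Here $\gamma\in\mathcal H(r,B)$, $1\le|a_k|\le B$, and the $P_k$ are polynomials of degree less than $D$. Necessarily $m\le M_m\le n$. The risk on the $j$th copy is

$$\mathcal E_j(\hat f)=\sup E\Big\{\omega_j\int_{I_j}(\hat f-f)^2\Big\},$$

the supremum being over all configurations. Our estimators depend only on $Y$, $n$, $B$ and $D$.

Mixing $Y$ orthogonally with two simulated Brownian motions gives independent processes $Y^{(1)},Y^{(2)},Y^{(3)}$, each following the model with $n/3$ in place of $n$.

A *grid interval* is a subinterval of $[0,1]$ with endpoints in $n^{-2}\mathbb Z$. A *window* $w$ consists of a grid interval $[x_w,x_w+h]$ with $h\ge(2n)^{-1}$, and an amplitude $a\in n^{-1}\mathbb Z$ with $1\le|a|\le B$. Put $n(w)=nh$. For large $n$ there are at most $n^6$ windows. Let $\phi_0,\phi_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, and define

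$$\hat c^{(i)}_{wl}=h^{-1}\int_{x_w}^{x_w+h}\phi_l\{(x-x_w)/h\}\,dY^{(i)}(x),\qquad y^{(i)}_w=a^{-1}\big(\hat c^{(i)}_{wl}\big)_{D\le l<D+n}.$$

Then $y_w^{(i)}=\theta_w+\xi_w^{(i)}$, where $\theta_w\in\mathbb R^n$ is non-random and $\xi^{(i)}_w$ has independent centred normal coordinates with a common variance not exceeding $3/n(w)$.

### 2.2. From a list of shapes to a curve estimator

A *list* is a set $\Gamma\subset\mathbb R^n$ that contains $0$, has $n^{O(1)}$ elements, and is computed from $Y^{(1)}$ and $Y^{(2)}$. For a window $w$ and $u\in\Gamma$, let $g_{wu}$ vanish outside the window, and put

$$g_{wu}(x_w+ht)=\sum_{l<D}\hat c^{(1)}_{wl}\phi_l(t)+a\sum_{l=1}^nu_l\phi_{D+l-1}(t),\qquad0\le t\le1.$$

Let $\mathcal G$ be the set of these functions, and $Q$ the number of pairs formed by a grid interval and a member of $\mathcal G$. Consider all functions $g$ obtained by partitioning $[0,1]$ into grid intervals and using a member of $\mathcal G$ on each piece. The estimator $\hat f_\Gamma$ minimizes

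$$\int g^2-2\int g\,dY^{(3)}+\kappa\times(\text{number of pieces}),\qquad\kappa=24n^{-1}\log Q.\tag{2.2}$$

Given $\Gamma$, it is found in polynomial time by dynamic programming. Our two estimators differ only in their lists.

### 2.3. Asymptotic theory for the unrestricted estimator

Let $\pi_0$ be the distribution of $q^{-1/2}(z_1,\dots,z_p,0,\dots,0)\in\mathbb R^n$. Here $p,q,z_1,z_2,\dots$ are independent, $p$ and $q$ are uniform on $\{1,\dots,n\}$, and $P(z_l=z)\propto(1+z^2)^{-1}$ for $z\in\mathbb Z$. For a discrete distribution $\pi$, define the distribution $U_w\pi$ by

$$U_w\pi(u)\propto\pi(u)\exp\{-n(w)\|y_w^{(1)}-u\|^2/24\}.$$

Let $\mathcal W_x$ be the set of windows with right endpoint $x$. For $x=n^{-2},2n^{-2},\dots,1$ in turn, put

$$\pi_x=(1-n^{-7}|\mathcal W_x|)\,\pi_{x-n^{-2}}+n^{-7}\sum_{w\in\mathcal W_x}U_w\pi_{x_w}.\tag{2.3}$$

Each window updates the distribution that was in force at its left endpoint. Let $\bar u_w$ be the mean of $U_w\pi_{x_w}$, and let $\hat f_1$ be the estimator whose list consists of $0$ and all the $\bar u_w$.

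**Theorem 2.1.** *For each $r>0$ there are constants $C$ and $n_0$, depending only on $r$, $B$ and $D$, such that for $n\ge n_0$, all frequencies $1\le\omega_1\le\dots\le\omega_m\le n$, all $\eta\ge0$ and all $j\le m$,*

$$\mathcal E_j(\hat f_1)\le C(R+L/n_j+\eta^2).$$

**Remark 2.1.** *Inheriting the rate of a wider spike.* Taking $k=1$ in (1.2), and $\eta=0$, gives the order $(\omega_1/n)^{2r/(2r+1)}+\omega_jn^{-1}\log n$. One sufficiently wide copy therefore makes a narrow spike estimable at a nearly parametric rate.

**Remark 2.2.** *Relation to model (1.1).* Suppose $f$ is bounded, the spikes in (1.1) do not overlap, $f_0\in\mathcal H(r,B)$ and $D\ge r$. Any family of spikes with a common shape in $\mathcal H(r,B)$ and amplitudes as in (2.1) is then covered, with $\eta=B\omega_1^{-r}$. If $\omega_1\ge n^{1/(2r+1)}$ then $\eta^2=O(R)$, so the background costs nothing. The same estimator serves all such families, however many there are.

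### 2.4. Lower bounds to convergence rates

**Theorem 2.2.** *Assume (1.4). There are constants $c>0$ and $n_0$, depending only on $r$ and $\epsilon$, such that for $n\ge n_0$, all $j\le m$ and every estimator $\hat f$, randomized or not,*

$$\mathcal E_j(\hat f)\ge c(R+L/n_j).$$

*This holds even if $\eta=0$ and $\hat f$ is given $r$ and the frequencies.*

Thus for exact copies satisfying (1.4) the minimax risk is of order $R+L/n_j$, logarithms included. The proof uses only functions of the form (1.1), with $f_0=0$ and with $N$ growing.

**Remark 2.3.** *Why the error is averaged over the spike.* At one prescribed point, copies cannot improve on $n_j^{-2r/(2r+1)}$. Take two shapes that differ by a central bump of width $b=n_j^{-1/(2r+1)}$ and height of order $b^r$. Under (1.4) there is room to give both a full set of copies at the frequencies $\omega_k$, $k\ne j$. Only the data on $I_j$ then indicate which shape occupies $I_j$, and the Kullback–Leibler divergence between the two possibilities is bounded. So the benchmark of Fan et al. remains a lower bound at the worst point. When $R+L/n_j$ is of smaller order than that benchmark and $\eta=0$, Theorem 2.1 shows that points this bad for $\hat f_1$ fill a vanishing fraction of the spike.

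### 2.5. A polynomial-time estimator

The following procedure is run for each of the polynomially many choices of:

- a window $w_0$;
- an integer $p\in[L,n]$ and a tolerance $\zeta\in\{1/n,2/n,\dots,1\}$;
- a sequence $(\mu_t)_{0\le t\le\log_2n}$ of powers of two, with $\mu_0\in[\frac12,n]$ and $\mu_t\in\{\mu_{t-1},2\mu_{t-1}\}$.

Truncate all vectors to their first $p$ coordinates. Retain a window $w$ if

$$n(w)\le2n(w_0)\quad\text{and}\quad\|y_w^{(i)}-y_{w_0}^{(i)}\|\le22\{p/n(w)\}^{1/2}+2\zeta\quad(i=1,2).\tag{2.4}$$

A *pool* $S$ is a non-empty set of non-overlapping windows. Put

$$M(S)=\sum_{w\in S}n(w),\qquad y^{(i)}_S=M(S)^{-1}\sum_{w\in S}n(w)\,y^{(i)}_w.$$

Let $\mathcal P_t\subset\mathbb R^{2p}$ be the convex hull of the points $(y_S^{(1)},y_S^{(2)})$, over pools of at most $2^t$ retained windows with $M(S)\ge\mu_t$.

Start from $u_0=(y_{w_0}^{(1)},y_{w_0}^{(2)})$. For $t\ge1$, as long as $\mathcal P_t$ is non-empty, define

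$$F_t(u)=\langle u^{(1)}-u_{t-1}^{(1)},\,u^{(2)}-u_{t-1}^{(2)}\rangle$$

and find $u_t\in\mathcal P_t$ such that

$$\langle\nabla F_t(u_t),\,v-u_t\rangle\ge-1/n\qquad\text{for all }v\in\mathcal P_t.\tag{2.5}$$

The list consists of $0$ and all the $u_t^{(1)}$ from all runs, padded with zeros. Call the resulting estimator $\hat f_2$. Although $F_t$ is not convex, any solution of (2.5) will do.

We use an idealized model of computation. An algorithm performs arithmetic, comparisons, square roots and exponentials exactly, draws uniform and normal variables, and may have a different program for each $n$. An estimator reads the data through integrals $\int g\,dY$ of piecewise polynomials, and returns a piecewise polynomial.

**Theorem 2.3.** *The estimator $\hat f_2$ can be computed in $n^{O(1)}$ operations. Under the conditions of Theorem 2.1,*

$$\mathcal E_j(\hat f_2)\le C\{L^3(R^*+\eta^2)+L/n_j\}.$$

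The exponent in the running time is large, and we do not claim that the procedure is practical as it stands.

**Remark 2.4.** *A wide copy helps to find narrow ones.* Let $n_2=\dots=n_m$, with $n_2\le n_1\le n_2^{1+1/(2r)}$ and $m\ge n_2^{1/(2r)}$. The bottleneck in (1.3) occurs near $i=n_1/n_2$, and $R^*$ equals $(n_1n_2)^{-2r/(4r+1)}$ up to a factor $O(L)$. In the interior of this range the rate is polynomially better than both $n_1^{-2r/(2r+1)}$, which the wide copy gives alone, and $n_2^{-4r/(4r+1)}$, which the narrow copies give alone.

### 2.6. Lower bounds for polynomial-time estimators

Consider an $N\times p$ matrix of bits. Under the null hypothesis the bits are independent and fair. Under the alternative, $d_1$ rows and $d_2$ columns are also chosen uniformly at random, and the entries where they meet are set to one. We use the following form of the bipartite planted clique conjecture (see Brennan and Bresler (2020)), in the model of computation just described.

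**Hypothesis H.** *Along any sequence of sizes with $N,p\to\infty$, $\log N\asymp\log p$, $d_1=o(N^{1/2})$ and $d_2=o(p^{1/2})$, no polynomial-time test has both error probabilities tending to zero.*

**Theorem 2.4.** *Assume Hypothesis H. Fix $r,\epsilon>0$, and let $m$, $j$ and the frequencies depend on $n$ in any way that satisfies (1.4). Then for every polynomial-time estimator $\hat f$ and every $\tau>0$,*

$$\mathcal E_j(\hat f)\ge n^{-\tau}(R^*+L/n_j)$$

*for all sufficiently large $n$, even if $\eta=0$.*

**Remark 2.5.** *Where the gap opens.* For equal frequencies, $R^*$ is polynomially larger than $R$ once $m$ is polynomially larger than $n_1^{1/(4r+1)}$. Beyond that point, under (1.4) and Hypothesis H, further copies do not improve the exponent attainable in polynomial time. They continue to improve the minimax exponent until $m$ reaches about $n_1^{1/(2r)}$. We make no claim of optimality when (1.4) fails.

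## 3. Proofs

Throughout, $n$ is sufficiently large. The constants $C$ and $c$ depend only on $r$, $B$ and $D$ in the upper bounds, and only on $r$ and $\epsilon$ in the lower bounds.

Fix a configuration, and put $\theta=(\int\gamma\phi_l)_{D\le l<D+n}$. Jackson's theorem (DeVore and Lorentz (1993), Chapter 7) gives

$$\sum_{l\ge p}\Big(\int\gamma\phi_l\Big)^2\le Cp^{-2r}\qquad(p\ge1).\tag{3.1}$$

Let $w_k$ be the window formed by the largest grid interval in $I_k$, and by $a_k$ rounded towards zero. On that window, $\omega_k(x-x_k)$ differs from the window's own coordinate $t$ by at most $1/n$. Hence $f$ is within

$$\eta_1=\eta+B^2n^{-\min(r,1)}+B/n$$

of $P_k+a\gamma(t)$ there, where $a$ is the rounded amplitude. It follows that

$$\tfrac12n_k\le n(w_k)\le n_k,\qquad\|\theta_{w_k}-\theta\|\le\eta_1,\qquad\eta_1^2\le C(\eta^2+R).\tag{3.2}$$

The last inequality uses $R\ge n^{-2r/(2r+1)}$.

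**Lemma 3.1.** *For any list $\Gamma$,*

$$E\Big\{\omega_j\int_{I_j}(\hat f_\Gamma-f)^2\Big\}\le C\Big(E\min_{u\in\Gamma}\|u-\theta\|^2+\eta_1^2+\frac{L}{n_j}\Big),$$

*where $C$ also depends on the exponent bounding the size of the list.*

**Proof.** Condition on $Y^{(1)}$ and $Y^{(2)}$. Write $dY^{(3)}=f\,dx+\sigma\,dW_3$ with $\sigma^2=3/n$, and let $\|\cdot\|_J$ be the norm of $L^2(J)$. For a grid interval $J$ and $g\in\mathcal G$, write $\int_J(g-f)\,dW_3=\|g-f\|_JZ_{Jg}$, where $Z_{Jg}$ is standard normal.

Fix $J$ and $g$. The pieces of $\hat f=\hat f_\Gamma$ divide $J$ into grid intervals $J_1,\dots,J_s$. Substituting $g$ for $\hat f$ on $J$ replaces $s$ pieces by at most three. Since $\hat f$ minimizes (2.2),

$$\sum_{i=1}^s\Big\{\|\hat f-f\|_{J_i}^2-2\sigma\int_{J_i}(\hat f-f)\,dW_3+\kappa\Big\}\le\|g-f\|_J^2-2\sigma\int_J(g-f)\,dW_3+3\kappa.$$

The left side is at least

$$\tfrac12\|\hat f-f\|_J^2-\sum_{J',g'}(2\sigma^2Z_{J'g'}^2-\kappa)_+,$$

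where the sum runs over all $Q$ pairs. Now $\kappa=8\sigma^2\log Q$ and $(Z^2-4\log Q)_+\le4Q^{-1}e^{Z^2/4}$, so this sum has mean at most $12\sigma^2$. Thus, conditionally,

$$E\|\hat f-f\|_J^2\le2\|g-f\|_J^2+CL/n.$$

Take $J$ to be the smallest grid interval containing $I_j$, and $g=g_{w_ju}$ with $u\in\Gamma$ closest to $\theta$. At most two grid cells of $J$ lie outside $w_j$, and they contribute at most $2B^2n^{-2}$ to $\|g-f\|_J^2$. By (3.1), the window itself contributes at most

$$C\omega_j^{-1}\Big\{\sum_{l<D}\big(\hat c^{(1)}_{w_jl}-E\hat c^{(1)}_{w_jl}\big)^2+\|u-\theta\|^2+n^{-2r}+\eta_1^2\Big\}.$$

The sum over $l$ has unconditional mean at most $6D/n_j$, and $n^{-2r}\le\eta_1^2$. The lemma follows. ∎

Since $0\in\Gamma$, the minimum in the lemma never exceeds $B^2$. We may therefore discard events of probability $O(1/n)$ when bounding it.

**Proof of Theorem 2.1.** Fix $k\le m$, and put $q=\lceil M_k\rceil$ and $p=\lceil q^{1/(2r+1)}\rceil$. Obtain $\theta^\circ$ by rounding the first $p$ coordinates of $\theta$ towards zero to multiples of $q^{-1/2}$, and setting the others to zero. By (3.1) and concavity, for $2^i\le p$,

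$$\sum_{2^i\le l<2^{i+1},\ l\le p}\log(1+q\theta_l^2)\le2^i\log\big(1+Cq2^{-i(2r+1)}\big)\le C2^i\{1+\log(p/2^i)\}.$$

These bounds sum to $O(p)$. Consequently

$$\|\theta^\circ-\theta\|^2\le CM_k^{-2r/(2r+1)},\qquad H:=-\log\pi_0(\theta^\circ)\le C\big(M_k^{1/(2r+1)}+L\big).\tag{3.3}$$

We first examine a single update. Let $w$ be one of $w_1,\dots,w_k$, and write

$$\pi=\pi_{x_w},\qquad\pi'=U_w\pi,\qquad\lambda=n(w)/24,\qquad e_w=\theta_w-\theta^\circ,\qquad G_w=\pi'(\theta^\circ)/\pi(\theta^\circ).$$

For any $u$, with $d=u-\theta^\circ$,

$$V(u):=\|y_w^{(1)}-u\|^2-\|y_w^{(1)}-\theta^\circ\|^2\ge\tfrac12\|d\|^2-2\|e_w\|^2-2\langle d,\xi_w^{(1)}\rangle.$$

Also $E\exp(2\lambda\langle d,\xi^{(1)}_w\rangle)\le\exp(\lambda\|d\|^2/4)$. The distribution $\pi$ depends only on data to the left of $w$, so it is independent of $\xi_w^{(1)}$. Therefore the quantity

$$\sum_u\pi(u)\exp\{-\lambda V(u)+\lambda\|u-\theta^\circ\|^2/4\}=G_w^{-1}\sum_u\pi'(u)\exp(\lambda\|u-\theta^\circ\|^2/4)$$

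has mean at most $\exp(2\lambda\|e_w\|^2)$. By the inequalities of Markov and Jensen, with probability at least $1-n^{-2}$,

$$\log G_w\ge\frac{n(w)}{96}\|\bar u_w-\theta^\circ\|^2-\frac{n(w)}{12}\|e_w\|^2-2L.\tag{3.4}$$

With probability at least $1-1/n$ this holds for all of $w_1,\dots,w_k$.

Next we combine the updates. The product of all the factors $1-n^{-7}|\mathcal W_x|$ in (2.3) is at least $\frac12$. Hence, whatever the data, $\pi_x\ge\frac12\pi_0$ for every $x$. Likewise $\pi_x\ge\frac12n^{-7}U_w\pi_{x_w}$ whenever $w$ ends at or before $x$. Applying these inequalities to the non-overlapping windows $w_1,\dots,w_k$, taken from left to right, gives

$$1\ge\pi_1(\theta^\circ)\ge\tfrac12e^{-H}\prod_{i=1}^k\big(\tfrac12n^{-7}G_{w_i}\big).$$

Thus $\sum_i\log G_{w_i}\le H+CkL$. With (3.2) and (3.4), this yields

$$\min_{i\le k}\|\bar u_{w_i}-\theta\|^2\le C\Big\{\frac{H+kL}{M_k}+\|\theta^\circ-\theta\|^2+\eta_1^2\Big\}.$$

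Take $k$ to attain (1.2), and apply (3.2), (3.3) and Lemma 3.1. ∎

**Proof of Theorem 2.2.** Put $K=\lfloor(\sum_k\omega_k^{-1})^{-1}\rfloor$, so that $\frac12mn^\epsilon\le K\le n$. Place in $[0,1]$ non-overlapping *slots* $(k,s)$, for $k\le m$ and $s\le K$. Slot $(k,s)$ has length $\omega_k^{-1}$ and is said to be of type $k$.

Let $\psi$ be proportional to $\{t(1-t)\}^{\lceil r\rceil+1}$ on $[0,1]$ and zero elsewhere, with $\int\psi^2=1$. Let $\gamma_0$ be a fixed positive multiple of $\psi$ lying in $\mathcal H(r,\frac12)$. For $\beta\in\mathbb R^p$ define

$$\gamma_\beta(t)=\gamma_0(t)+\sum_{l=1}^p\beta_l\,p^{1/2}\psi(pt-l+1).$$

There is $c_0=c_0(r)>0$ such that $\gamma_\beta\in\mathcal H(r,1)$ whenever

$$\max_l|\beta_l|\le c_0p^{-r-1/2}.\tag{3.5}$$

Assign a vector $\beta_{ks}$ to each slot, equal to $0$ unless stated otherwise. Let $f$ be the rescaled function $\gamma_{\beta_{ks}}$ on slot $(k,s)$, and zero outside the slots. If all the vectors satisfy (3.5), then any choice of one slot of each type, all carrying the same vector, gives a configuration with $\eta=0$. The independent vectors

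$$X_{ks}\sim N(n_k^{1/2}\beta_{ks},\,I_p),\tag{3.6}$$

obtained by integrating the normalized bumps against $dY$ and centring, are sufficient. By Bessel's inequality, an estimator $\hat f$ provides for each slot a vector $\hat\beta_{ks}$ whose squared error is at most the average of $(\hat f-f)^2$ over that slot.

*The term $L/n_j$.* Take $p=\lfloor\log_2K\rfloor\asymp L$. The $2^p$ vectors in $\{\pm n_j^{-1/2}\}^p$ satisfy (3.5), because $n_j\ge n^\epsilon$. For each $k\ne j$, place all of them in fixed slots of type $k$. Place a uniformly chosen one in slot $(j,1)$. Every outcome gives a configuration in which $I_j$ is that slot.

Only $X_{j1}$ is informative about the choice. So each sign is misjudged with probability at least $\Phi(-1)$, where $\Phi$ is the standard normal distribution function. Hence $\mathcal E_j(\hat f)\ge\Phi(-1)p/n_j\ge cL/n_j$.

*The term $R$.* By (1.4), $R\to0$. Let $\delta^2=c_1R$, where $c_1\le\epsilon/4$ is a small constant, and let $k_0$ be the number of indices $k$ with $n_k\delta^2>\epsilon L/2$. If $j>k_0$ then $R\le CL/n_j$, and the previous bound suffices.

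Otherwise $k_0L/M_{k_0}\le L/n_{k_0}<R/2$, so (1.2) implies $M_{k_0}^{-2r/(2r+1)}\ge R/2$. Take $p=\lceil R^{-1/(2r)}\rceil$, and let $\beta$ be uniform on $\{\pm\delta p^{-1/2}\}^p$. For small $c_1$, condition (3.5) holds and $M_{k_0}\delta^2/p\le1$. Put $\beta$ in slot $(k,1)$ for $k\le k_0$. For each $k>k_0$, put it in an independently and uniformly chosen slot of type $k$.

Given $\beta$, the chi-squared divergence of the data of types $k>k_0$ from pure noise is

$$\prod_{k>k_0}\Big(1+\frac{e^{n_k\delta^2}-1}{K}\Big)-1\le\exp(mn^{\epsilon/2}/K)-1\le\exp(2n^{-\epsilon/2})-1.$$

Replacing those data by noise therefore changes all probabilities by $o(1)$. The remaining data reveal each sign with signal-to-noise ratio at most one. Hence $\mathcal E_j(\hat f)\ge\{\Phi(-1)-o(1)\}\delta^2\ge cR$. ∎

**Proof of Theorem 2.3.** *Computation.* A linear function of $(y_S^{(1)},y_S^{(2)})$ is additive over the windows of $S$ once $M(S)$ is fixed, and $M(S)$ takes at most $n^2$ values. So a linear function can be minimized over $\mathcal P_t$ by dynamic programming on position, number of windows and total length.

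By (2.4), all points involved lie in a set of diameter at most $\Lambda=Cn^{1/2}$, so that $|F_t|\le\Lambda^2/2$. Apply the method of Frank and Wolfe (1956): while the current point $u$ violates (2.5) at some $v$, replace it by $u+(v-u)/(n\Lambda^2)$. Each step reduces $F_t$ by at least $(2n^2\Lambda^2)^{-1}$. There are thus at most $2n^2\Lambda^4$ steps.

*Choice of a run.* We may assume $R^*\le1$ and $\eta_1\le1$, since otherwise the list entry $0$ suffices. Let $k_*$ attain (1.3), and let $2^T$ be the largest power of two not exceeding $k_*$. Consider a run with

$$w_0=w_1,\qquad\zeta=\lceil n\eta_1\rceil/n\le2\eta_1,\qquad p=\big\lceil\max\{(R^*)^{-1/(2r)},L\}\big\rceil,$$

in which $\mu_t$, for $t\le T$, is the largest power of two not exceeding $M_{2^t}/2$. Such a run exists because $M_k\le M_{2k}\le2M_k$ and $R^*\ge n^{-2r/(2r+1)}$. Until the last step of the proof, $\theta$ is also truncated to $p$ coordinates.

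We use three standard bounds for independent standard normal vectors $Z,Z'\in\mathbb R^p$. For $x>0$, and any closed set $A$ with $P(Z\in A)\ge\frac12$,

$$\begin{gathered}P\{\|Z\|>\sqrt p+\sqrt{2x}\}\le e^{-x},\qquad P\{|\langle Z,Z'\rangle|>\sqrt{2px}+2x\}\le3e^{-x},\\P\{\operatorname{dist}(Z,A)>\sqrt{2x}\}\le e^{-x}.\end{gathered}\tag{3.7}$$

The first and third are Gaussian concentration inequalities (Ledoux (2001)). The second follows from the first by conditioning on $Z$.

Taking $x=8L$ shows that, with probability $1-O(n^{-2})$, we have $\|\xi_w^{(i)}\|\le9\{p/n(w)\}^{1/2}$ for all $w$ and $i=1,2$. On this event every $w_k$ is retained, and every retained window satisfies

$$\|\theta_w-\theta\|\le44\{p/n(w)\}^{1/2}+3\zeta.\tag{3.8}$$

In particular the pool $S_t=\{w_1,\dots,w_{2^t}\}$ contributes a point to $\mathcal P_t$ for each $t\le T$.

*Noise at one stage.* Fix $t\le T$ and put $k=2^t$. Let $\mathcal S$ be the non-random class of pools that have $M(S)\ge M_k/8$ and consist of at most $k$ windows, each satisfying (3.8). It has at most $n^{6k}$ members. On the event above, it contains all the pools defining $\mathcal P_t$ and, if $t\ge1$, all those defining $\mathcal P_{t-1}$.

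Write $y_S^{(i)}=\theta+b_S+\xi_S^{(i)}$, with $b_S$ non-random. Since the windows of a pool do not overlap, $\xi_S^{(i)}$ is a standard normal vector times a scalar not exceeding $(24/M_k)^{1/2}$. Let $\mathcal B$ be the convex hull of $\{b_S:S\in\mathcal S\}$.

Let $A$ be the set of $z$ such that $|\langle z,\theta_w-\theta\rangle|\le4L^{1/2}\|\theta_w-\theta\|$ for every window $w$. Then $P(Z\in A)\ge\frac12$. By (3.8) and the inequality $\sum_{w\in S}n(w)^{1/2}\le\{kM(S)\}^{1/2}$,

$$|\langle z,b\rangle|\le CL^{1/2}\{(pk/M_k)^{1/2}+\zeta\}\qquad(z\in A,\ b\in\mathcal B).$$

For general $z$ the same bound holds with the extra term $\operatorname{dist}(z,A)\|b\|$. Put

$$\nu_t^2=C_1\Big\{\frac{(pkL)^{1/2}+kL}{M_k}+\zeta^2\Big\},$$

where $C_1\ge1$ is a large constant, and apply (3.7) with $x=14kL$. With probability $1-O(n^{-2})$, for all $S,S'\in\mathcal S$, $b\in\mathcal B$ and $i=1,2$,

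$$\|\xi_S^{(i)}\|^2\le\frac{C(p+kL)}{M_k},\qquad|\langle\xi_S^{(1)},\xi_{S'}^{(2)}\rangle|\le\nu_t^2,\qquad|\langle\xi_S^{(i)},b\rangle|\le\nu_t\|b\|+\nu_t^2.\tag{3.9}$$

These inequalities extend to all convex combinations of the noise vectors, including those with data-dependent weights. Discarding probability $O(Ln^{-2})$, we assume them for every $t\le T$.

*Growth of the bias.* Express each $u_t$ as a convex combination of pools. This gives $u_t^{(i)}=\theta+b_t+\xi_t^{(i)}$, with the same $b_t$ for $i=1,2$, and with $\|b_0\|\le\zeta$. For $t\ge1$, apply (2.5) with $v$ the point contributed by $S_t$. Its bias $b^*$ satisfies $\|b^*\|\le\zeta\le\nu_t$. Expanding, and using (3.9) and $1/n\le\nu_t^2$, we obtain

$$\langle b_t-b^*,\,b_t-b_{t-1}\rangle\le2\nu_t\big(2\|b_t\|+\|b_{t-1}\|+\|b^*\|\big)+13\nu_t^2.$$

Suppose $\|b_t\|\ge\max(\|b_{t-1}\|,\nu_t)$. Then the left side is at least $\|b_t\|(\|b_t\|-\|b_{t-1}\|-2\nu_t)$, and the right side is at most $21\nu_t\|b_t\|$. So in every case

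$$\|b_t\|\le\|b_{t-1}\|+23\nu_t.$$

Sum over $t\le T\le CL$, noting that $k/M_k$ is non-decreasing and $M_{2^T}\ge M_{k_*}/2$. Restoring the truncated coordinates by (3.1), we find

$$\|u_T^{(1)}-\theta\|^2\le C\Big[p^{-2r}+\frac p{M_{k_*}}+L^2\Big\{(pL)^{1/2}\max_{i\le k_*}\frac{\sqrt i}{M_i}+\frac{k_*L}{M_{k_*}}+\eta_1^2\Big\}\Big].$$

By (1.3),

$$M_{k_*}^{-1}\le(R^*)^{1+1/(2r)},\qquad\max_{i\le k_*}\frac{\sqrt i}{M_i}\le(R^*)^{1+1/(4r)},\qquad\frac{k_*L}{M_{k_*}}\le R^*.$$

Also $(R^*)^{-1/(2r)}\le p\le2L(R^*)^{-1/(2r)}$. The squared error is therefore at most $CL^3(R^*+\eta^2)$, and Lemma 3.1 completes the proof. ∎

**Proof of Theorem 2.4.** Suppose the conclusion fails along a subsequence, for some $\tau>0$. We construct a test that contradicts Hypothesis H, using the slots from the proof of Theorem 2.2. That theorem shows that, along the subsequence,

$$R\le Cn^{-\tau}R^*,\qquad\mathcal E_j(\hat f)\le2n^{-\tau}R^*.\tag{3.10}$$

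*Parameters.* Let $k_0$ attain (1.2). Comparing (1.2) with (1.3), we find $i\le k_0$ such that

$$(\sqrt i/M_i)^{4r/(4r+1)}\ge R^*-R\ge R^*/2.$$

Put

$$p=\lceil(R^*)^{-1/(2r)}\rceil,\qquad\delta^2=n^{-\tau/2}R^*,\qquad V=M_i\delta^2,\qquad\Delta^2=V/i.$$

Then $V\le Cn^{-\tau/2}(ip)^{1/2}$. Moreover $i/M_i\le k_0/M_{k_0}\le R\le\delta^2$. Hence

$$1\le\Delta^2\le Cn^{-\tau/2}p^{1/2},\qquad V\Delta^2\le Cn^{-\tau}p,\qquad n_k\delta^2\le\Delta^2\quad(k>i).\tag{3.11}$$

In particular $cn^\tau\le p\le n$.

Take a matrix with $p$ columns and $N=mK$ rows, one row for each slot. Let

$$d_1=\lceil mn^{\epsilon/4}\rceil,\qquad d_2=\lceil n^{-\tau/4}p^{1/2}\rceil.$$

Since $\frac12m^2n^\epsilon\le N\le n^2$, these sizes are covered by Hypothesis H. Both $d_1$ and $d_2$ exceed a positive power of $n$. Under the alternative, every type contains a planted row with probability at least $1-me^{-d_1/m}\to1$.

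*From bits to normal variables.* For $|\mu|\le1/L$, let $h(z)=\min\{1,\frac12e^{\mu z-\mu^2/2}\}$. Given an input bit, draw $Z\sim N(0,1)$ and then a bit with success probability $h(Z)$. Repeat, at most $n$ times, until the drawn bit equals the input, and return $Z$.

If $\varphi$ is the standard normal density, then $2h\varphi$ is bounded by the $N(\mu,1)$ density and equals it on $|z|\le L/2$. So the input $1$ produces $N(\mu,1)$, and a fair input produces $N(0,1)$, each up to total variation $O(e^{-cL^2})$. There are at most $n^3$ entries, so we may treat the conversion as exact.

*Constructing the data.* The matrix will supply the copies of types $k>i$. The $i$ widest copies must carry the same shape, although the test does not know that shape. We arrange this by guessing one planted column. The following steps are carried out for every column $l_0$.

1. Draw $Z\sim N(0,I_p)$, and let $e_1,\dots,e_p$ be the standard basis. Put $\varrho=\|V^{1/2}e_1+Z\|$, $\alpha=(V^{1/2}+Z_1)/\varrho$ and $\lambda=\{(1-\alpha^2)/(d_2-1)\}^{1/2}$. Independently draw a uniformly distributed $p\times p$ orthogonal matrix $O$.
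2. In each row of type $k>i$, convert the entries using $\mu=n_k^{1/2}\delta\alpha$ in column $l_0$ and $\mu=n_k^{1/2}\delta\lambda$ in the other columns. Apply $O$ to the resulting vector to obtain $X_{ks}$.
3. Put $X=\varrho\,Oe_{l_0}$. Take an $i\times i$ orthogonal matrix with first column $((n_k/M_i)^{1/2})_{k\le i}$. Use it to mix $X$ with $i-1$ fresh standard normal vectors, obtaining $X_{11},\dots,X_{i1}$. Let the remaining $X_{ks}$ with $k\le i$ be standard normal.

With probability tending to one, $\alpha^2\le4(V+L)/p$. Then (3.11) shows that $\alpha\to0$ and that every $\mu$ in step 2 satisfies $|\mu|\le1/L$. If some $|\mu|$ exceeds $1/L$, the guess is abandoned.

Assume the alternative, condition on the planted rows and columns, and let $l_0$ be a planted column. We describe the output up to total variation $o(1)$. Let $v_0$ be the unit vector equal to $\alpha$ at $l_0$, to $\lambda$ at the other planted columns, and to zero elsewhere. Put $v=Ov_0$.

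The law of $(v,X)$ is invariant under orthogonal maps, and $\|X\|=\varrho$ and $\langle v,X\rangle=\varrho\alpha$. An invariant law for a pair of vectors is determined by the law of their Gram matrix. Hence $v$ is uniform on the sphere and, given $v$, $X\sim N(V^{1/2}v,I_p)$. Given $(O,\varrho,\alpha)$, the vectors from step 2 are independent. They are distributed as $N(n_k^{1/2}\delta v,I_p)$ in planted rows and as $N(0,I_p)$ in the others. This conditional law depends only on $v$.

It follows that, given $v$, the $X_{ks}$ obey (3.6). The vector $\delta v$ occupies the slots $(k,1)$ with $k\le i$ and the planted slots of types $k>i$. With probability tending to one, $\max_l|v_l|\le Lp^{-1/2}$, and then (3.5) holds because $\delta\le Cn^{-\tau/4}p^{-r}$. So with probability tending to one we have produced the sufficient statistics of a configuration.

The part of $dY$ orthogonal to the bumps has a known distribution. Each integral requested by $\hat f$ can therefore be simulated in polynomial time, by Gram–Schmidt orthogonalization against the bumps and the earlier requests.

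*The test.* For each guess $l_0$, run $\hat f$ on the simulated data. For each slot $(j,s)$, form

$$\hat v=\delta^{-1}O^{\mathsf T}\hat\beta_{js},\qquad\hat{\mathcal C}=\{l:\hat v_l\ge\lambda/2\}.$$

Reject the null hypothesis if, for some guess and slot, $|\hat{\mathcal C}|\le1.1d_2$ and at least $d_1$ rows of the original matrix each contain at least $0.9d_2$ ones in the columns $\hat{\mathcal C}$.

Under the alternative, take a planted $l_0$ and the slot that serves as $I_j$. By (3.10) and Markov's inequality, $\|\hat v-v_0\|^2\le1/100$ with probability tending to one. Since $\lambda^2\ge(2d_2)^{-1}$, the set $\hat{\mathcal C}$ then differs from the set of planted columns in at most $0.08d_2+1\le0.1d_2$ elements. The planted rows cause rejection.

Under the null hypothesis, Hoeffding's inequality and a union bound show that suitable rows and columns exist with probability at most

$$(p+1)^{1.1d_2}N^{d_1}\exp(-d_1d_2/5)\to0.$$

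The test runs in polynomial time and both its error probabilities tend to zero, contradicting Hypothesis H. ∎
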